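# Anomalous error rates in nonlinear filtering with strongly correlated noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run error of the optimal filter for a smooth signal on a torus. The signal is driven by the observation noise and by an independent Lévy noise of small amplitude $\varepsilon$, which has a nondegenerate Gaussian part and a moment of some positive order. First, we assume that the linearization of the observation-driven signal equation is stable and satisfies Hörmander and irreducibility conditions. We bound the error of every estimator from below in terms of the positive zero $\kappa$ of a moment Lyapunov function. For noise of finite variance the bound has order $\varepsilon^\kappa$, $\varepsilon^2\log(1/\varepsilon)$ or $\varepsilon^2$, according as $\kappa<2$, $\kappa=2$ or $\kappa>2$. Second, we show that this order is attained under a synchronization condition, and is attained up to a logarithm under an observability condition. Finally, we treat elliptic signals on the circle at the threshold of stability. When an explicit variance is positive, the information rate of the filter has order $1/\log(1/\varepsilon)$, and we find the exact constant.

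*AMS Subject Classification (2020):* 60G35; 60H10; 37H15.

*Keywords:* Nonlinear filtering; correlated noises; Lévy noises; moment Lyapunov exponents; mutual information.

## 1. Introduction

In a nonlinear filtering problem, a signal $X$ cannot be seen and has to be estimated from an observation that depends on it. The filter $\pi_t$ is the conditional law of $X_t$ given the observation up to time $t$, and it yields the best possible estimate. In feedback systems the noises of the signal and of the observation are correlated.

For correlated noises with jumps, the equations of the filter were studied by Ceci and Colaneri [3], Qiao [18], and Germ and Gyöngy [7]. These equations are infinite dimensional, and they do not say how accurate the filter is. In this paper we determine its long-run accuracy when the correlation is nearly perfect.

We take the following form of the model in [18], on the torus $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$:
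$$
\begin{cases}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+\varepsilon\,dL_t,\\
dY_t=h(X_t)\,dt+dW_t .
\end{cases}\tag{1}
$$
Here $W$ is an $m$-dimensional Brownian motion and $L$ is an independent Lévy process. We observe $Y$, and possibly also a random measure $N$ whose intensity depends on $X$. Eliminating $W$, as in [18, Section 2.2], gives the *inverse system*
$$
dX_t=(b-\sigma h)(X_t)\,dt+\sigma(X_t)\,dY_t+\varepsilon\,dL_t .\tag{2}
$$

There are two reasons to look at small $\varepsilon$. The first is that (2) shows $\varepsilon L$ to be the only source of new uncertainty, so one can ask exactly what this source costs. For the linear model $b(x)=-b_0x$, $\sigma=1$, $h(x)=h_0x$ on $\mathbb R$, with $L$ Brownian, the steady Kalman variance $P$ solves $h_0^2P^2+2(b_0+h_0)P=\varepsilon^2$. It has order $\varepsilon^2$ when (2) is stable, and order $\varepsilon$ at the threshold of stability.

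The second reason is that small-noise filtering is usually understood through this linear picture. Whether the error vanishes with the observation noise was studied by Kwakernaak and Sivan [12], Zeitouni and Dembo [21], and van Handel [20]. Quantitative results include the efficiency of the extended Kalman filter [16], long-time bounds proportional to the noise variance [19], and expansions in a small system noise [11]. We show that the linear picture can give the wrong order for (1).

Let $A_t$ be the linearization of (2) along the signal, for $\varepsilon=0$. Let $\Lambda(p)$ be the exponential growth rate of its $p$-th moment. Assume that $A_t$ is stable and nondegenerate in the sense of $(\mathbf H_A)$ below, and let $\kappa\in(0,\infty]$ be the positive zero of $\Lambda$. If $L$ has finite variance and a standard Brownian part, the long-run mean-square error of every estimator is at least of order
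$$
\varepsilon^\kappa\quad(\kappa<2),\qquad \varepsilon^2\log(1/\varepsilon)\quad(\kappa=2),\qquad \varepsilon^2\quad(\kappa>2).
$$
This is the exact order when (2) can synchronize, and it is exact up to a logarithm when (1) is observable (Theorems 3.2 and 3.3). These theorems also cover heavy-tailed $L$. Every $\kappa\in(0,2)$ occurs in a scalar trigonometric model (Corollary 5.1).

On the circle, with $\sigma$ nowhere zero, we also obtain an exact formula throughout the critical window around the stability threshold, provided that an explicit variance is positive (Theorem 4.2). For example, let a Brownian motion on the circle be observed through a smooth nonconstant scalar sensor $h$, with noise correlation $\rho$. Then the long-run mean-square error of $\pi_t(h)$ is asymptotic to
$$
\frac{8\operatorname{Var}(h)}{\log\big(1/(1-\rho^2)\big)}\qquad\text{as }\rho\uparrow1 .
$$

We now describe the methods and what they owe to earlier work. The zero of a moment Lyapunov function governs the tails of random affine recursions (Kesten [9]) and the separation of nearby trajectories (Baxendale and Stroock [2], Pikovsky [17]). Similar powers, and the inverse logarithm at the threshold, occur in the random matrix products of Derrida and Hilhorst [5, 4, 8]. Those results concern given finite-dimensional recursions. The new difficulty here is that the optimal filter may use the observation in any way.

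For the lower bound we run a *twin* of the signal, driven by the same $Y$ and by an independent copy of $L$. By Duncan's identity [6], an accurate estimator forces the observation to be almost independent of $L$. The estimator must then follow the twin as well as the signal, which is impossible once the two separate. We control the separation with test functions built from the eigenfunctions used in [1, 2].

For the upper bounds we use the twin as an estimator. Where necessary we correct it by discrete messages, as in control with limited data rates [15], and pay for their entropy. At the threshold, the matching lower bound comes from conservation of length on the circle. It expresses the information through the upward truncated variation [14] of $\log A_t$.

Section 2 sets up the problem. Section 3 treats a stable inverse system and Section 4 treats the threshold. Section 5 gives two explicit models. Lemmas 3.1 and 4.1 are proved in the appendix.

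Throughout, $c$ and $C$ are positive constants that may vary from line to line. They do not depend on $\varepsilon$, on the time horizon or on the initial law.

## 2. Nonlinear filtering problems

In this section we introduce the system, its twin and the information carried by the observation.

### 2.1. The framework

For $v\in\mathbb T^n$, let $|v|$ be its distance to $0$. We identify small $v$ with vectors. The observed random measure $N(dt,du)$ has compensator $\lambda(X_{t-},u)\,\nu_2(du)\,dt$, where $\nu_2$ is a $\sigma$-finite measure on a standard Borel space. The following hypotheses are always in force.

$(\mathbf H_{b,\sigma,h})$ The maps $b:\mathbb T^n\to\mathbb R^n$, $\sigma:\mathbb T^n\to\mathbb R^{n\times m}$ and $h:\mathbb T^n\to\mathbb R^m$ are $C^\infty$.

$(\mathbf H_L)$ $L$ is the sum of a standard $n$-dimensional Brownian motion $B$ and an independent jump process with Lévy measure $\nu_1$, whose jumps of size at most $1$ are compensated. For some $a\in(0,1]$,
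$$\int_{|z|>1}|z|^a\,\nu_1(dz)<\infty .$$

$(\mathbf H_\lambda)$ The function $\lambda$ is measurable, bounded and bounded away from zero. For some $G\in L^2(\nu_2)$,
$$|\lambda(x,u)-1|\le G(u),\qquad |\lambda(x,u)-\lambda(x',u)|\le G(u)|x-x'| .$$

The cases $\nu_1=0$ and $\nu_2=0$ are allowed.

We construct (1) from a reference measure $\tilde{\mathbb P}$. Under it, the following are independent: $X_0$, $L$, a copy $L'$ of $L$, a Brownian motion $Y$, and a Poisson measure $N$ of intensity $\nu_2(du)dt$. The signal is the strong solution of (2). Let $O_{s,t}$ denote the increments of $(Y,N)$ on $[s,t]$, and set
$$
\mathscr Y_t=\sigma(O_{0,t}),\qquad \Theta=(X_0,L),\qquad \mathscr H_t=\sigma(\Theta,L')\vee\mathscr Y_t .
$$
On $\mathscr H_t$ we put $d\mathbb P=Z_t\,d\tilde{\mathbb P}$, where $Z$ is the Doléans-Dade exponential of
$$\int h(X)\cdot dY+\iint(\lambda(X_-,u)-1)\,(N(dt,du)-\nu_2(du)dt).$$
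Under $\mathbb P$, (1) holds and $X_0,W,L,L'$ are independent.

The filter is $\pi_t=\mathbb P(X_t\in\cdot\mid\mathscr Y_t)$. Its accumulated error is
$$
\mathcal E_\varepsilon(T)=\inf_{\hat X}\ \mathbb E\int_0^T|X_t-\hat X_t|^2dt ,
$$
where $\hat X$ ranges over measurable $(\mathscr Y_t)$-adapted processes in $\mathbb T^n$. By Fubini's theorem, letting $\hat X$ also depend on $L'$ does not change the infimum.

### 2.2. The twin and the moment Lyapunov function

A *twin* $X'$ is a solution of (2) with $L'$ in place of $L$. Put $v_t=X'_t-X_t$. Under $\mathbb P$,
$$
\begin{aligned}
dv={}&\big[b(X+v)-b(X)-\sigma(X+v)\big(h(X+v)-h(X)\big)\big]dt\\
&+\big[\sigma(X+v)-\sigma(X)\big]dW+\varepsilon\,d(L'-L).
\end{aligned}\tag{3}
$$
Thus $(X,v)$ is a Markov process. We write its generator as $\mathcal L=\mathcal A+\mathcal J_0+\mathcal J_1$.

The operator $\mathcal A$ is the generator for $\varepsilon=0$. The operator $\mathcal J_0$ comes from the Brownian parts and compensated jumps of $L$ and $L'$. Hence $|\mathcal J_0f(x,v)|$ is at most $C\varepsilon^2$ times the supremum of $|\nabla^2f|$ within distance $2\varepsilon$ of $(x,v)$. Finally,
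$$
\mathcal J_1f=\int \Delta_yf\ m_\varepsilon(dy),\qquad \Delta_yf(x,v)=f(x+y,v-y)+f(x,v+y)-2f(x,v),
$$
where $m_\varepsilon$ is the image of $\nu_1|_{\{|z|>1\}}$ under $z\mapsto\varepsilon z\in\mathbb T^n$. By $(\mathbf H_L)$,
$$
m_\varepsilon(\mathbb T^n)\le C,\qquad \int|y|^a\,m_\varepsilon(dy)\le C\varepsilon^a .\tag{4}
$$
Apply Itô's formula to a smooth function of $v$ comparable to $|v|^2$. Gronwall's lemma gives
$$
\mathbb E|v_t|^2\le C\Big(\mathbb E|v_s|^2+\varepsilon^2+\int|y|^2m_\varepsilon(dy)\Big),\qquad s\le t\le s+1 .\tag{5}
$$
This also holds if $L'$ is omitted from the equation of the twin.

Let $X^0$ be the signal for $\varepsilon=0$. The linearization of (3) is
$$
dA_t=(Db-\sigma Dh)(X^0_t)A_t\,dt+\sum_{l=1}^mD\sigma_l(X^0_t)A_t\,dW^l_t,\qquad A_0=I_n ,
$$
where the $\sigma_l$ are the columns of $\sigma$. In Section 3 we assume the usual nondegeneracy condition.

$(\mathbf H_A)$ The diffusion $(X^0_t,[A_tv])$ on $\mathbb T^n\times\mathbb{RP}^{n-1}$ satisfies the parabolic Hörmander condition. From every starting point it visits every nonempty open set with positive probability.

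For $n=1$ this holds whenever $\sigma$ is nowhere zero. We quote the following standard result (see [1, 2]). It is the Krein–Rutman theorem for the projective semigroup weighted by $|A_tv|^p$, which is smoothing and irreducible under $(\mathbf H_A)$.

**Lemma 2.1.** *Assume $(\mathbf H_A)$. The limit*
$$\Lambda(p)=\lim_{t\to\infty}t^{-1}\log\mathbb E_x|A_tv|^p$$
*does not depend on $x$ or on $v\ne0$. It is convex and analytic, $\Lambda(0)=0$, and $\chi=\Lambda'(0)$ is the top Lyapunov exponent. There are smooth positive functions $\psi_p$, depending smoothly on $p$, such that*
$$f_p(x,v)=|v|^p\psi_p(x,[v])$$
*is an eigenfunction of the generator of $(X^0_t,A_tv)$ with eigenvalue $\Lambda(p)$.*

When $\chi<0$ we set
$$\kappa=\sup\{p>0:\Lambda(p)<0\}\in(0,\infty].$$
If $\kappa<\infty$, convexity gives $\Lambda(\kappa)=0$, $\Lambda'(\kappa)>0$ and $\Lambda>0$ on $(\kappa,\infty)$.

### 2.3. The information in the observation

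We write $I$ for mutual information and $H$ for Shannon entropy. The next lemma is Duncan's identity with jumps [6, 13].

**Lemma 2.2.** *Let $\mathscr Y_s\subset\mathscr G\subset\mathscr H_s$. Let $\hat h,\hat\lambda$ be the predictable projections of $h=h(X_{\tau-})$ and $\lambda=\lambda(X_{\tau-},u)$ on $(\mathscr G\vee\mathscr Y_\tau)_{\tau\ge s}$. Put*
$$
j_\tau=\tfrac12|h-\hat h|^2+\int\Big(\lambda\log\frac\lambda{\hat\lambda}-\lambda+\hat\lambda\Big)d\nu_2\ \ge0 .
$$
*Given $\mathscr G$, the law of $(\Theta,O_{s,t})$ has a density $e^{i_{s,t}}$ with respect to the product of its marginals, and*
$$
i_{s,t}=\int_s^tj_\tau\,d\tau+R_{s,t},\qquad \mathbb ER_{s,t}=0,\qquad \mathbb ER_{s,t}^2\le C\,\mathbb E\int_s^tj_\tau\,d\tau .\tag{6}
$$
*For every $(\mathscr G\vee\mathscr Y_\tau)$-adapted $\hat X$,*
$$
I(\Theta;O_{s,t}\mid\mathscr G)=\mathbb E\int_s^tj_\tau\,d\tau\le C\,\mathbb E\int_s^t|X_\tau-\hat X_\tau|^2d\tau .\tag{7}
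$$

*Proof.* Given $\Theta$ and $\mathscr G$, the density of $O_{s,t}$ with respect to its reference law is $Z_t/Z_s$. Given only $\mathscr G$, it is the same exponential with $\hat h,\hat\lambda$ in place of $h,\lambda$. This is the Zakai equation tested against the function $1$. The logarithm of the ratio of the two densities has the form (6), with
$$
R_{s,t}=\int_s^t(h-\hat h)\cdot dW+\int_s^t\!\!\int\log(\lambda/\hat\lambda)\,\big(N(d\tau,du)-\lambda\,\nu_2(du)d\tau\big).
$$
By $(\mathbf H_\lambda)$, both $j$ and the bracket density of $R$ are comparable to $|h-\hat h|^2+\int(\lambda-\hat\lambda)^2d\nu_2$. Conditional expectations minimize mean squares, and $h,\lambda$ are Lipschitz in $x$. This gives (7). ∎

Set $\mathcal I_\varepsilon(T)=I(\Theta;O_{0,T})$. It measures the error made in estimating the sensors. In particular,
$$
\mathcal I_\varepsilon(T)=\tfrac12\,\mathbb E\int_0^T|h(X_t)-\pi_t(h)|^2dt\qquad\text{if }\nu_2=0 .\tag{8}
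$$

A *corrected twin* starts from $X'_{0-}=0$ and evolves as a twin between integer times. At each time $k=0,1,\dots$ it moves to a position determined by $X'_{k-}$ and a discrete $\mathscr H_k$-measurable message $M_k$.

**Lemma 2.3.** *For a corrected twin and an integer $T$,*
$$
\mathcal I_\varepsilon(T)\le\sum_{k<T}H(M_k)+C\,\mathbb E\int_0^T|v_t|^2dt .
$$

*Proof.* Since $L'$ is independent of $(\Theta,O_{0,T})$,
$$\mathcal I_\varepsilon(T)\le I(\Theta;M_0,O_{0,1},\dots,M_{T-1},O_{T-1,T}\mid L').$$
Expand the right side by the chain rule. Each message contributes at most its entropy. For $O_{k,k+1}$ use (7) with $\mathscr G=\sigma(L',M_0,\dots,M_k)\vee\mathscr Y_k$ and $\hat X=X'$. ∎

## 3. The order of the filtering error for a stable inverse system

In this section $(\mathbf H_A)$ holds and $\chi<0$. For $0<s\le1$ put
$$
\omega(s)=\begin{cases}s^\kappa,&\kappa<2,\\ s^2\log(e/s),&\kappa=2,\\ s^2,&\kappa>2,\end{cases}
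$$
and let $\omega(0)=0$ and $\omega(s)=1$ for $s>1$. The rate in our theorems is
$$
r=r(\varepsilon)=\omega(\varepsilon)+\int\omega(|y|)\,m_\varepsilon(dy).
$$
It satisfies $r\ge\varepsilon^2$ and tends to $0$ with $\varepsilon$. The next lemma shows that $r$ is the rate at which a twin separates from the signal. Its proof is in the appendix.

**Lemma 3.1.** *There is $\delta>0$ such that, for all small $\varepsilon$, there are $C^2$ functions $\Psi,\Phi$ on $\mathbb T^n\times\mathbb T^n$ with the following properties.*

*(i) $0\le\Psi\le C\omega(|v|)$ everywhere, $\Psi\ge c$ for $|v|\ge\delta$, and $\mathcal L\Psi\le Cr-c|v|^2$ for $|v|\le\delta$.*

*(ii) $|\Phi|\le C$ and $\mathcal L\Phi\ge cr-C|v|^2$ everywhere.*

**Theorem 3.2 (The lower bound).** *Assume $(\mathbf H_A)$ and $\chi<0$. For all small $\varepsilon$, all $T>0$ and every initial law,*
$$\mathcal E_\varepsilon(T)\ge c\,r(\varepsilon)\,T-C .$$

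*Proof.* **Step 1. The twin separates.** Fix $s\ge0$ and start a twin at $X'_s=X_s$. Let $\tau$ be the first $t$ such that $\int_s^{s+t}|v|^2=4$. Lemma 3.1(ii) and Dynkin's formula give
$$\mathbb E(\tau\wedge t)\le C_0/r\qquad\text{for all }t .$$
With $T_0=2C_0/r$ it follows that
$$
\mathbb P\Big(\int_s^{s+T_0}|X_t-X'_t|^2dt\ge4\Big)\ge\frac12 .\tag{9}
$$

**Step 2. An accurate estimator also follows the twin.** Let $\hat X$ be any estimator, and put
$$e=\mathbb E\int_s^{s+T_0}|X_t-\hat X_t|^2dt .$$
Let $L^s$ and $L'^s$ be the increments of $L$ and $L'$ after time $s$. We compare the laws of
$$(X_s,\,O_{0,s+T_0},\,L^s)\qquad\text{and}\qquad(X_s,\,O_{0,s+T_0},\,L'^s).$$
The process $L^s$ is independent of $\mathscr G=\mathscr Y_s\vee\sigma(X_s)$, while $L'^s$ is independent of the signal and of the whole observation. So the relative entropy of the first law with respect to the second is $I(L^s;O_{s,s+T_0}\mid\mathscr G)$. By (7) this is at most $Ce$. By Pinsker's inequality, the two laws differ by at most $\sqrt{Ce}$ in total variation.

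On $[s,s+T_0]$ the pair $(X,\hat X)$ is a measurable function of the first triple. The pair $(X',\hat X)$ is the same function of the second. Therefore
$$
\mathbb P\Big(\int_s^{s+T_0}|X'-\hat X|^2\ge1\Big)\le\mathbb P\Big(\int_s^{s+T_0}|X-\hat X|^2\ge1\Big)+\sqrt{Ce}\le e+\sqrt{Ce}.
$$
On the event in (9), at least one of these two integrals is at least $1$. Hence $\frac12\le2e+\sqrt{Ce}$, and so $e\ge c$. Summing over $\lfloor T/T_0\rfloor$ disjoint intervals proves the theorem. ∎

Stability is a local property, so an upper bound needs a way to recover from a large error. We consider two such ways. Let $P^\varepsilon_x$ be the law of $O_{0,1}$ when $X_0=x$, and let $\mathfrak h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$.

$(\mathbf H_{\rm syn})$ For $\varepsilon=0$, from every starting point, $(X,v)$ visits every neighbourhood of $\{v=0\}$ with positive probability.

$(\mathbf H_{\rm obs})$ $\mathfrak h(P^0_x,P^0_{x'})\ge c|x-x'|$ for all $x,x'$.

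Condition $(\mathbf H_{\rm obs})$ holds, for instance, if $h$ is an embedding. Indeed, $\mathbb E_xY_t=t\,h(x)+O(t^2)$ in $C^1(\mathbb T^n)$, and $|\mathbb E_xY_t-\mathbb E_{x'}Y_t|\le C\,\mathfrak h(P^0_x,P^0_{x'})$ by the Cauchy–Schwarz inequality.

**Theorem 3.3 (The upper bounds).** *Assume $(\mathbf H_A)$ and $\chi<0$. For all small $\varepsilon$, all $T>0$ and every initial law:*

*(i) under $(\mathbf H_{\rm syn})$, $\ \mathcal E_\varepsilon(T)\le C\,(1+r(\varepsilon)T)$;*

*(ii) under $(\mathbf H_{\rm obs})$, $\ \mathcal E_\varepsilon(T)\le C\,(1+r(\varepsilon)T)\log(1/\varepsilon)$.*

*Proof.* **Step 1. Locked phases.** By Lemma 3.1(i) there are $c_*>0$ and $\delta_1\in(0,\delta)$, independent of $\varepsilon$, such that $\Psi\ge2c_*$ for $|v|\ge\delta$ and $\Psi\le c_*$ for $|v|\le\delta_1$.

A *locked phase* begins at a stopping time at which $|v|\le\delta_1$, and ends when first $|v|\ge\delta$. The twin is not corrected during such a phase. Let $n_T$ be the number of locked phases completed by time $T$.

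Each completed phase increases $\Psi$ by at least $c_*$. An unfinished phase decreases it by at most $c_*$. Summing Dynkin's formula over the locked phases gives
$$
\mathbb E\,n_T+\mathbb E\int_0^T|v_t|^2\,\mathbf 1_{\{t\text{ is locked}\}}\,dt\le C(1+rT).\tag{10}
$$

**Step 2. Proof of (i).** Use an uncorrected twin, and begin each locked phase as soon as $|v|\le\delta_1$. For $\varepsilon=0$, the probability of entering $\{|v|<\delta_1/2\}$ before time $t$ is lower semicontinuous in the starting point and increasing in $t$. By $(\mathbf H_{\rm syn})$ and compactness, it is uniformly positive for some $t=t_0$.

As $\varepsilon\to0$, the pair $(X,v)$ converges in probability on $[0,t_0]$, uniformly in its starting point. Hence for small $\varepsilon$ each unlocked phase has conditional mean length at most $C$. At most $n_T+1$ unlocked phases begin by time $T$. So (10) gives $\mathbb E\int_0^T|v_t|^2dt\le C(1+rT)$, and we take $\hat X=X'$.

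**Step 3. Proof of (ii).** Fix a finite $\delta_1$-net of $\mathbb T^n$. At time $k=0$, and at the first integer time $k$ after each locked phase, move $X'$ to a net point nearest to $X_k$ and begin a new locked phase. Let $M_k$ be this point, and let $M_k=\emptyset$ at all other integer times.

Unlocked phases now have length at most $1$. Thus (10) bounds both $\mathbb E\int_0^T|v_t|^2dt$ and $\sum_{k<T}\mathbb P(M_k\ne\emptyset)$ by $C(1+rT)$. Compare the law of $M_k$ with the law that gives mass $1-r$ to $\emptyset$ and spreads mass $r$ evenly over the net. This yields
$$H(M_k)\le2r+\mathbb P(M_k\ne\emptyset)\log(C/r).$$
By Lemma 2.3,
$$
\mathcal I_\varepsilon(T)\le C(1+rT)\log(1/\varepsilon).\tag{11}
$$

It remains to pass from the sensors to the state. Relative entropy dominates $\mathfrak h^2$ and is convex. Conditioning on $L$, and using Girsanov's theorem and (5) without $L'$, we get
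$$\mathfrak h(P^\varepsilon_x,P^0_x)^2\le C\Big(\varepsilon^2+\int|y|^2m_\varepsilon(dy)\Big)\le Cr .$$
Put $\bar P_t=\int P^\varepsilon_x\,\pi_t(dx)$. By the triangle inequality and $(\mathbf H_{\rm obs})$,
$$
\begin{aligned}
\mathcal I_\varepsilon(t+1)-\mathcal I_\varepsilon(t)&\ge I(X_t;O_{t,t+1}\mid\mathscr Y_t)\ge\mathbb E\int\mathfrak h(P^\varepsilon_x,\bar P_t)^2\,\pi_t(dx)\\
&\ge c\,\mathbb E\iint|x-x'|^2\pi_t(dx)\pi_t(dx')-Cr .
\end{aligned}
$$
The double integral dominates $\min_{x'}\int|x-x'|^2\pi_t(dx)$. Integrating over $t\in[0,T]$ gives $\mathcal E_\varepsilon(T)\le C\mathcal I_\varepsilon(T+1)+CrT$. Now (11) completes the proof. ∎

**Remark 3.4.** If $L$ has finite variance, then $r(\varepsilon)\asymp\omega(\varepsilon)$, because $\omega(\varepsilon|z|)\le|z|^2\omega(\varepsilon)$ for $|z|\ge1$. If instead $\nu_1$ has a density comparable to $|z|^{-n-\alpha}$ on $\{|z|>1\}$, with $0<\alpha<2$, direct integration gives
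$$
r(\varepsilon)\asymp\varepsilon^\kappa\ \ (\kappa<\alpha),\qquad \varepsilon^\alpha\log(1/\varepsilon)\ \ (\kappa=\alpha),\qquad \varepsilon^\alpha\ \ (\kappa>\alpha).
$$
For finite variance and known $X_0$, (5) shows that the error on any fixed time interval is $O(\varepsilon^2)$. By Theorem 3.2, no estimator keeps this order uniformly in time when $\kappa\le2$.

## 4. The exact asymptotics at the threshold of stability

In this section $n=1$ and $\ell=\log(1/\varepsilon)$. We allow $b,\sigma,h$ to depend on $\varepsilon$, provided that they converge in $C^\infty$ as $\varepsilon\to0$ and the limit of $\sigma$ is nowhere zero.

Let $\mathcal L^0=b\,\partial_x+\frac12|\sigma|^2\partial_x^2$, and let $\mu$ be its invariant probability measure. Define
$$
g=b'-\sigma h'-\tfrac12|\sigma'|^2,\qquad \chi_\varepsilon=\int g\,d\mu .
$$
Let $U_1,U_2$ be the solutions with $\mu$-mean zero of
$$
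\mathcal L^0U_1=\chi_\varepsilon-g,\qquad \mathcal L^0U_2=\tfrac12\big(V_\varepsilon-|\sigma'+U_1'\sigma|^2\big),\qquad\text{where } V_\varepsilon=\int|\sigma'+U_1'\sigma|^2d\mu .
$$
By ellipticity these functions converge in $C^\infty$. We assume that the system lies in the critical window.

$(\mathbf H_{\rm crit})$ As $\varepsilon\to0$, $\ \ell\chi_\varepsilon\to\gamma\in\mathbb R$ and $V_\varepsilon\to V>0$.

Fixed coefficients with $\chi=0$ correspond to $\gamma=0$. Set
$$
\Upsilon=\frac{\gamma}{1-e^{-2\gamma/V}}\quad(\gamma\ne0),\qquad \Upsilon=\frac V2\quad(\gamma=0).
$$
The following lemma, proved in the appendix, says that the filter cannot concentrate below the scale $\varepsilon$.

**Lemma 4.1.** *For small $\varepsilon$ and $s\ge1$, the measure $\pi_s$ almost surely has a density $p_s$, and $\mathbb P\big(p_s(X_s)>K/\varepsilon\big)\le CK^{-1/8}$ for all $K>0$.*

**Theorem 4.2 (The critical law).** *In the setting of this section, assume $(\mathbf H_{\rm crit})$. For any initial laws,*
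$$
\lim_{\varepsilon\to0}\ \ell\,\liminf_{T\to\infty}\frac{\mathcal I_\varepsilon(T)}T=\lim_{\varepsilon\to0}\ \ell\,\limsup_{T\to\infty}\frac{\mathcal I_\varepsilon(T)}T=\Upsilon .
$$

*Proof.* **Step 1. The upper bound.** Fix $\eta\in(0,1/5)$. Constants in this step may depend on $\eta$. We correct a twin as follows, representing $v$ in $[-\pi,\pi)$. If $|v_{k-}|>\varepsilon^\eta$, let $M_k$ be an integer nearest to $v_{k-}/\varepsilon^{2\eta}$. Otherwise let $M_k=0$. Subtract $M_k\varepsilon^{2\eta}$ from $X'$.

Then $|v_k|\le\varepsilon^\eta$ at every integer time. By (4) and (5),
$$
\sup_t\mathbb E|v_t|^2\le C\varepsilon^{\min(2\eta,a)} .\tag{12}
$$

Choose a smooth $\phi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1+\eta]$ and equals $1$ on $[-1+2\eta,\infty)$. Let $F$ vanish on $(-\infty,-1]$ and satisfy
$$
F'(\xi)=\frac2V\int_{-1}^\xi\phi(z)\,e^{-2\gamma(\xi-z)/V}dz,\qquad\text{so that}\qquad \tfrac V2F''+\gamma F'=\phi\le1 .
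$$
The function $F$ is nondecreasing. The number $d_\eta=\min_{[-2\eta,\eta]}F'$ is positive and tends to $1/\Upsilon$ as $\eta\to0$. Put
$$
\xi=\ell^{-1}\big(\log|2\sin(v/2)|+U_1(x)\big),\qquad \Xi(x,v)=F(\xi)+\ell^{-2}F''(\xi)U_2(x).
$$

Under the dynamics generated by $\mathcal A$, (3) and Itô's formula give
$$
\ell\,d\xi=\big(\chi_\varepsilon+O(|v|)\big)dt+\big(\sigma'+U_1'\sigma+O(|v|)\big)dW .
$$
Using the equation for $U_2$, we obtain
$$
\mathcal A\Xi=\ell^{-2}\big(\ell\chi_\varepsilon F'+\tfrac12V_\varepsilon F''\big)+O(\ell^{-3}+|v|)\le(1+o(1))\ell^{-2}+C|v| .
$$
The function $\Xi$ is bounded and vanishes for $|v|\le c\varepsilon^{1-\eta}$. Its derivatives of order $i\le2$ are $O(\varepsilon^{-i(1-\eta)})$. Hence $|(\mathcal J_0+\mathcal J_1)\Xi|\le C\varepsilon^{a\eta}$ by (4). By Dynkin's formula and (12), the expected total decrease of $\Xi$ at the corrections before an integer time $T$ is at most
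$$(1+o(1))\,T\ell^{-2}+C .$$

If $M_k\ne0$, then $\log|M_k|\ge\eta\ell-1$. Before this correction $\xi=-2\eta+\ell^{-1}\log|M_k|+O(\ell^{-1})$, and after it $\xi\le-2\eta+O(\ell^{-1})$. So $\Xi$ decreases by at least $(d_\eta-o(1))\,\ell^{-1}\log|M_k|$. Consequently
$$
\sum_{k<T}\mathbb E\log^+|M_k|\le(1+o(1))\frac{T}{d_\eta\ell}+C\ell .
$$

Give weight $1-\ell^{-2}$ to the message $0$, and weight $c\,\ell^{-3}/|i|$ to each possible message $i\ne0$. Since $|i|\le C\varepsilon^{-2\eta}$, the weights sum to at most $1$ when $c$ is small. Gibbs' inequality gives
$$H(M_k)\le2\ell^{-2}+(1+o(1))\,\mathbb E\log^+|M_k| .$$
Lemma 2.3 and (12) now yield
$$
\mathcal I_\varepsilon(T)\le(1+o(1))\frac T{d_\eta\ell}+C\ell ,\tag{13}
$$
uniformly in $T$ and in the initial law. Let $T\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. This proves the upper bound.

**Step 2. Expansion has to be paid for with information.** Equation (2) generates a flow $\varphi_{s,t}$ of orientation-preserving diffeomorphisms of the circle [10]. The map $\varphi_{s,t}$ depends only on the increments of $Y$ and $L$ on $[s,t]$. Put $A_{s,t}=\partial_x\varphi_{s,t}(X_s)$. Then
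$$
\log A_{s,t}=\int_s^tg(X_\tau)\,d\tau+\int_s^t\sigma'(X_\tau)\,dW_\tau .
$$

Apply Lemma 2.2 with $\mathscr G=\mathscr Y_s$ and $s\ge1$. Under the conditional product law, $X_s$ has density $p_s$ and is independent of $\varphi_{s,t}$. Since $\int\partial_x\varphi_{s,t}\,dx=2\pi$,
$$
\mathbb E\Big[e^{-i_{s,t}}\frac{A_{s,t}}{p_s(X_s)}\Big]\le2\pi .\tag{14}
$$

Let $S^\varepsilon_t=\ell^{-1}\log A_{0,t\ell^2}$, and fix $0<t_1<t_2$. By (14), Markov's inequality and Lemma 4.1,
$$\ell^{-1}\,i_{t_1\ell^2,\,t_2\ell^2}\ge S^\varepsilon_{t_2}-S^\varepsilon_{t_1}-1-o_{\mathbb P}(1).$$
By (6) and (13), $R_{t_1\ell^2,\,t_2\ell^2}=O(\sqrt\ell)$ in $L^2$. Therefore
$$
\ell^{-1}\int_{t_1\ell^2}^{t_2\ell^2}j_\tau\,d\tau\ \ge\ S^\varepsilon_{t_2}-S^\varepsilon_{t_1}-1-o_{\mathbb P}(1).\tag{15}
$$
Here $j$ is computed in the filtration $(\mathscr Y_\tau)$, so it does not depend on $t_1$. The initial law may vary arbitrarily with $\varepsilon$.

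**Step 3. The scaling limit.** Apply Itô's formula to $U_1(X)$. The terms due to $\varepsilon L$ have drift and bracket $O(\varepsilon^a)$ per unit time. Hence
$$
S^\varepsilon_t=\ell\chi_\varepsilon t+\ell^{-1}\int_0^{t\ell^2}(\sigma'+U_1'\sigma)(X_\tau)\,dW_\tau+o_{\mathbb P}(1).
$$
Itô's formula for $U_2(X)$ shows that the bracket of the stochastic integral term is $V_\varepsilon t+o_{\mathbb P}(1)$. By the martingale central limit theorem, the finite-dimensional laws of $S^\varepsilon$ converge to those of a Brownian motion $S$ with drift $\gamma$ and variance $V$.

Define
$$
\mathcal V_t=\sup\sum_i\big(S_{t_i'}-S_{t_i}-1\big),
$$
where the supremum is over finite, possibly empty, families of non-overlapping intervals $[t_i,t_i']\subset(0,t]$. First restrict the endpoints to a finite grid. Since $j\ge0$, we may add the inequalities (15) over any such family, take the maximum over families, and use Fatou's lemma. Refining the grid gives
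$$
\liminf_{\varepsilon\to0}\ \inf_{\text{initial laws}}\ \ell^{-1}\mathcal I_\varepsilon(t\ell^2)\ge\mathbb E\mathcal V_t .\tag{16}
$$

**Step 4. The constant.** Reflect $S$ in $[-1,0]$, starting from $-1$. Write the reflected process as $\zeta=-1+S+K^--K^+$, where $K^-$ increases only at $-1$ and $K^+$ only at $0$.

For each passage of $\zeta$ from $-1$ to $0$, let $t_i$ be the last preceding visit to $-1$. Let $t_i'$ be the last visit to $0$ before the next visit to $-1$ and no later than $t$. Then $S_{t_i'}-S_{t_i}-1=K^+_{t_i'}-K^+_{t_i}$. These intervals carry all the increase of $K^+$, so $\mathcal V_t\ge K_t^+$.

Let $F_0$ solve $\frac V2F_0''+\gamma F_0'=1$ with $F_0'(-1)=0$. Then $F_0'(0)=1/\Upsilon$, and Itô's formula gives
$$\mathbb EF_0(\zeta_t)-F_0(-1)=t-\mathbb EK^+_t/\Upsilon .$$
Thus $\mathbb E\mathcal V_t\ge\Upsilon t-C$.

Given $\mathscr Y_s$, the system restarts with initial law $\pi_s$. So (16) applies to each consecutive interval of length $t\ell^2$, and
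$$
\liminf_{\varepsilon\to0}\ \ell\,\liminf_{T\to\infty}\frac{\mathcal I_\varepsilon(T)}T\ge\Upsilon-\frac Ct .
$$
Letting $t\to\infty$ completes the proof. ∎

## 5. Conclusion

Under the hypotheses of Section 3, the moment Lyapunov function of the inverse system and the tails of $L$ determine the exponent of the optimal filtering error. In the critical window on the circle, the leading term of the information rate depends only on $\gamma$ and $V$. In particular it does not depend on $\nu_1$, $\nu_2$ or $\lambda$.

We give two models in which everything is explicit. A statement about a long-run average refers to both its lower and its upper limit as $T\to\infty$.

**Corollary 5.1 (Every exponent below two occurs).** *On the circle, let*
$$
dX_t=-\sin X_t\,dt+dW_t+\varepsilon\,dB_t,\qquad dY_t=\beta\sin X_t\,dt+dW_t ,
$$
*with $\beta>-1/2$. The long-run average $\mathcal E_\varepsilon(T)/T$ has exact order $\varepsilon^{1/(1+\beta)}$.*

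*Proof.* Here $A_t=\exp\big(-(1+\beta)\int_0^t\cos X^0_s\,ds\big)$. The invariant density of $X^0$ is proportional to $e^{2\cos x}$, so $\chi<0$. The positive function $\psi=e^{-2\cos x}$ satisfies
$$\tfrac12\psi''-\sin x\,\psi'-\cos x\,\psi=0 .$$
Hence $\Lambda(1/(1+\beta))=0$, that is, $\kappa=1/(1+\beta)<2$. For $\varepsilon=0$, equation (3) reads
$$\dot v=-2(1+\beta)\cos(X^0+v/2)\sin(v/2).$$
Steering $X^0+v/2$ to $0$ and holding it there drives $v$ to $0$. The support theorem therefore gives $(\mathbf H_{\rm syn})$. Now apply Theorems 3.2 and 3.3(i). ∎

Thus, in this model, a larger positive sensor gain gives a worse error exponent. The second model has correlated sensor noise, as in [18, Section 5].

**Corollary 5.2 (Brownian motion on the circle).** *Let $h$ be a smooth nonconstant real function on the circle, and let*
$$
dX_t=dW_t,\qquad dY_t=h(X_t)\,dt+\rho\,dW_t+\sqrt{1-\rho^2}\,dB_t .
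$$
*As $\rho\uparrow1$, the long-run average of $\mathbb E|h(X_t)-\pi_t(h)|^2$ is asymptotic to*
$$\frac{8\operatorname{Var}(h)}{\log\big(1/(1-\rho^2)\big)},$$
*where the variance is taken under the uniform law.*

*Proof.* A rotation of $(W,B)$ puts the model in the form (1), with $b=0$, $\sigma=\rho$ and $\varepsilon=\sqrt{1-\rho^2}$. Then $\mu$ is uniform and $\chi_\varepsilon=0$. Moreover $\sigma U_1'=2(h-\int h\,d\mu)$, so $V=4\operatorname{Var}(h)$. Apply Theorem 4.2 and (8). ∎

We have not shown that the long-run error divided by $r(\varepsilon)$ converges, nor decided when the logarithm in Theorem 3.3(ii) is needed. The threshold in dimensions $n\ge2$ is also left open.

## 6. Appendix

**The proof of Lemma 3.1.**

**Step 1. Test functions without the noise $L$.** Put $\bar\kappa=\min(\kappa,2)$. For $0<s\le t\le\pi\sqrt n$,
$$
c\,\frac{(t/s)^{\bar\kappa}}{1+\log(t/s)}\le\frac{\omega(t)}{\omega(s)}\le(t/s)^{\bar\kappa}.\tag{17}
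$$
The coefficients in (3) differ from their linearizations by $O(|v|^2)$. Hence, near $v=0$,
$$\mathcal Af_p=\Lambda(p)f_p+O(|v|^{p+1}).$$
Define an exponent $q$ and functions $w_\pm$ near $v=0$ as follows.

- If $\kappa<2$, choose $\kappa<q<\min(2,\kappa+a)$ and put $w_\pm=f_\kappa\mp f_q$. Then $\mathcal Aw_\pm=\mp\Lambda(q)f_q+O(|v|^{\kappa+1})$.
- If $\kappa=2$, put $q=2$ and $w_\pm=-\partial_pf_p|_{p=2}$. Then $\mathcal Aw_\pm=-\Lambda'(2)f_2+O(|v|^3\log(1/|v|))$.
- If $\kappa>2$, put $q=2$ and $w_\pm=f_2$. Then $\mathcal Aw_\pm=\Lambda(2)f_2+O(|v|^3)$.

Extend $w_\pm$ from a small neighbourhood of $\{v=0\}$ to smooth positive functions on $\{v\ne0\}$. For some $\delta\in(0,1)$,
$$
w_\pm\asymp\omega(|v|),\qquad|\partial_x^i\partial_v^kw_\pm|\le C\omega(|v|)|v|^{-k}\quad(i+k\le2),\tag{18}
$$
$$
\mathcal Aw_+\le-c|v|^q\quad(0<|v|\le\delta),\qquad \mathcal Aw_-\ge c|v|^q-C|v|^2\quad(v\ne0).\tag{19}
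$$
Fix $p\in(0,\bar\kappa)$ with $p\ge\bar\kappa-a$, and extend $f_p$ in the same way. Since $\Lambda(p)<0$,
$$
\mathcal Af_p\le-c|v|^p+C|v|^2 .\tag{20}
$$

Let $\vartheta:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Put
$$
w^\varepsilon_\pm=\vartheta(|v|/\varepsilon)\,w_\pm,\qquad f^\varepsilon=\omega(\varepsilon)\varepsilon^{-p}\,\vartheta(|v|/\varepsilon)f_p,\qquad s=|v|\vee\varepsilon,\qquad \varrho=\omega(\varepsilon)(s/\varepsilon)^p .
$$
The derivative bounds in (18) hold for $w^\varepsilon_\pm$ with $s$ in place of $|v|$. They hold for $f^\varepsilon$ with right side $C\varrho s^{-k}$. The choice of $q$ also ensures that, uniformly in $v$,
$$
\varepsilon^a\omega(s)=o(s^q)\qquad\text{as }\varepsilon\to0 .\tag{21}
$$

**Step 2. The effect of the noise $L$.** Write $\mathcal J=\mathcal J_0+\mathcal J_1$ and $w=w_\pm^\varepsilon$. By (17),
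$$|\mathcal J_0w|\le C\varepsilon^2\omega(s)/s^2\le C\omega(\varepsilon).$$
By (17) and (18), we can fix $M\ge2$ so large that
$$c\,\omega(|y|)\le\Delta_yw\le C\omega(|y|)\qquad\text{for }|y|>Ms .$$
For $|y|\le Ms$ we have
$$
|\Delta_yw|\le C\omega(s)\big(|y|^2/s^2+|y|\big)\le C\omega(|y|)+C\omega(s)|y| .
$$
When $|y|\le s/2$ this is Taylor's formula, in which the first derivatives in $v$ cancel. When $s/2<|y|\le Ms$ it follows from the size of $w$.

For $\varepsilon\le|y|\le Ms$, (17) and $\bar\kappa\le a+p$ give $\omega(|y|)\le C\varrho\,(|y|/\varepsilon)^a$. So (4) implies
$$\omega(\varepsilon)+\int_{|y|\le Ms}\omega(|y|)\,m_\varepsilon(dy)\le C\varrho .$$
Combining these bounds with (4) and (21), we obtain
$$
cr-C\varrho-o(s^q)\le\mathcal Jw^\varepsilon_\pm\le Cr+o(s^q).\tag{22}
$$

For $f^\varepsilon$ the same reasoning gives $|\mathcal J_0f^\varepsilon|\le C\varrho\,\varepsilon^2/s^2$ and
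$$
|\Delta_yf^\varepsilon|\le C\varrho\,(|y|/s)^a\quad(|y|\le s),\qquad |\Delta_yf^\varepsilon|\le C\omega(\varepsilon)(|y|/\varepsilon)^p\quad(|y|>s).
$$
Since $p<\bar\kappa$, (4) and (17) yield
$$
|\mathcal Jf^\varepsilon|\le o_R(1)\,(\varrho+r)\qquad\text{for }|v|\ge R\varepsilon ,\tag{23}
$$
where $o_R(1)\to0$ as $R\to\infty$, uniformly in $\varepsilon$.

**Step 3. Proof of (i).** Take $\Psi=w_+^\varepsilon$. For $\varepsilon\le|v|\le\delta$, use (19), (22) and $|v|^q\ge|v|^2$. For $|v|\le\varepsilon$, the quantities $\mathcal A\Psi$, $s^q$ and $|v|^2$ are all $O(\omega(\varepsilon))$, and (22) applies again.

**Step 4. Proof of (ii).** Put $f=w_-^\varepsilon-Kf^\varepsilon$. By (19), (20), (22) and (23), for $|v|\ge R\varepsilon$ and small $\varepsilon$,
$$
\mathcal Lf\ge cr+(cK-C)\varrho-K\,o_R(1)(\varrho+r)-C(1+K)|v|^2 .
$$
Fix first $K$ and then $R$ large. We get
$$
\mathcal Lf\ge cr-C|v|^2\qquad\text{for }|v|\ge R\varepsilon .\tag{24}
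$$

It remains to repair this inequality near $v=0$. Fix $K'$ such that $f\le K'\omega(\varepsilon)$ for $|v|\le R\varepsilon$. Let $\Gamma$ be smooth and convex, with $\Gamma=0$ on $(-\infty,0]$ and $\Gamma'=1$ on $[1,\infty)$. Define
$$\Phi_1=\omega(\varepsilon)\,\Gamma\big(f/\omega(\varepsilon)-K'\big).$$
Then $0\le\Phi_1\le C$. Convexity gives $\mathcal L\Phi_1\ge\Gamma'\,\mathcal Lf$, and $\Gamma'$ vanishes where $|v|\le R\varepsilon$. So (24) implies $\mathcal L\Phi_1\ge-C|v|^2$ everywhere.

By (17), there is a fixed $R'>R$ such that $\Gamma'=1$ and $\Phi_1\ge c\,\omega(|v|)$ for $|v|\ge R'\varepsilon$. Thus
$$
\mathcal L\Phi_1\ge cr-C|v|^2\qquad\text{for }|v|\ge R'\varepsilon .\tag{25}
$$
For $|v|\le R'\varepsilon$, the terms $\Phi_1$, $\mathcal A\Phi_1$ and $\mathcal J_0\Phi_1$ are $O(\omega(\varepsilon))$. Moreover
$$\mathcal J_1\Phi_1\ge c\int_{|y|>2R'\varepsilon}\omega(|y|)\,m_\varepsilon(dy)-C\omega(\varepsilon).$$
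Hence, for some constant $C_1$,
$$
\mathcal L\Phi_1\ge\max\big\{cr-C_1\omega(\varepsilon),\,-C|v|^2\big\}\qquad\text{for }|v|\le R'\varepsilon .\tag{26}
$$

Finally, let $Q\ge0$ be a smooth compactly supported function on $\mathbb R^n$ with $Q(z)=e^{\theta z_1}$ for $|z|\le R'+1$. Put $Q^\varepsilon(x,v)=Q(v/\varepsilon)$. For $|v|\le R'\varepsilon$, the second-order part of $\mathcal A$ and the compensated jumps contribute nonnegative terms to $\mathcal LQ^\varepsilon$, by convexity. The two Brownian parts contribute $\theta^2Q^\varepsilon$. Therefore
$$\mathcal LQ^\varepsilon\ge(\theta^2-CR'\theta-C)\,Q^\varepsilon\qquad\text{for }|v|\le R'\varepsilon .$$
Fix $\theta$ large and multiply $Q$ by a constant. Then $\mathcal LQ^\varepsilon\ge1$ for $|v|\le R'\varepsilon$, while $|\mathcal LQ^\varepsilon|\le C$ everywhere.

Take $\Phi=\Phi_1+\eta\,\omega(\varepsilon)Q^\varepsilon$, with $\eta\in(0,C_1)$ so small that (25) persists with $c/2$ in place of $c$. For $|v|\le R'\varepsilon$, average the two bounds in (26) with weights $\eta/C_1$ and $1-\eta/C_1$. This gives
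$$\mathcal L\Phi\ge(c\eta/C_1)\,r-C|v|^2 ,$$
which proves (ii). ∎

**The proof of Lemma 4.1.**

Let $E$ be a Borel subset of the circle that depends measurably on $O_{0,s}$ and has Lebesgue measure at most $\varepsilon/K$. It suffices to show that
$$\mathbb P(X_s\in E)\le CK^{-1/8}.$$
Indeed, taking for $E$ a null set that carries the singular part of $\pi_s$, and letting $K\to\infty$, shows that $p_s$ exists. We then take $E=\{p_s>K/\varepsilon\}$. By conditioning on the past at time $s-1$, we may assume that $s=1$ and that $X_0$ is deterministic.

For $\theta\in[0,1]$, let $X^\theta$ solve (2) with $B_t+\theta t$ in place of $B_t$. Under $\tilde{\mathbb P}$ the set $E$ is independent of $B$, and $\tilde{\mathbb E}Z_1^2\le C$. The Cameron–Martin theorem and two applications of the Cauchy–Schwarz inequality give
$$
\mathbb P(X_1\in E)\le C\,\tilde{\mathbb P}(X_1\in E)^{1/2}\le C\,\tilde{\mathbb P}(X_1^\theta\in E)^{1/4}.\tag{27}
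$$

The map $\theta\mapsto X_1^\theta$ is smooth [10], with derivative
$$
D_\theta=\varepsilon\int_0^1\frac{J_1^\theta}{J_\tau^\theta}\,d\tau>0 .
$$
Here $J^\theta$ is the Doléans-Dade exponential of $\int(b-\sigma h)'(X^\theta)\,dt+\int\sigma'(X^\theta)\,dY$. Its coefficients are bounded, so $\tilde{\mathbb E}D_\theta\le C\varepsilon$. By Jensen's inequality, also $\tilde{\mathbb E}D_\theta^{-1}\le C/\varepsilon$.

As $\theta$ runs through $[0,1]$, the point $X_1^\theta$ passes each point of the circle at most $1+\int_0^1D_\theta\,d\theta$ times. Therefore
$$
\tilde{\mathbb E}\int_0^1\mathbf 1_E(X_1^\theta)\,D_\theta\,d\theta\le C\varepsilon/K .
$$
The Cauchy–Schwarz inequality gives $\int_0^1\tilde{\mathbb P}(X_1^\theta\in E)\,d\theta\le CK^{-1/2}$. Together with (27), this proves the lemma. ∎

## References

[1] L. Arnold, E. Oeljeklaus and E. Pardoux, Almost sure and moment stability for linear Itô equations, in *Lyapunov Exponents*, Lecture Notes in Math. 1186, Springer, 1986.

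[2] P. H. Baxendale and D. W. Stroock, Large deviations and stochastic flows of diffeomorphisms, *Probab. Theory Related Fields* 80 (1988), 169–215.

[3] C. Ceci and K. Colaneri, The Zakai equation of nonlinear filtering for jump-diffusion observation: existence and uniqueness, arXiv:1210.4279.

[4] F. Comets, G. Giacomin and R. L. Greenblatt, Continuum limit of random matrix products in statistical mechanics of disordered systems, *Comm. Math. Phys.* 369 (2019), 171–219.

[5] B. Derrida and H. J. Hilhorst, Singular behaviour of certain infinite products of random $2\times2$ matrices, *J. Phys. A* 16 (1983), 2641–2654.

[6] T. E. Duncan, On the calculation of mutual information, *SIAM J. Appl. Math.* 19 (1970), 215–220.

[7] F. Germ and I. Gyöngy, On partially observed jump diffusions I. The filtering equations, arXiv:2205.08286.

[8] G. Giacomin and R. L. Greenblatt, Lyapunov exponent for products of random Ising transfer matrices: the balanced disorder case, *ALEA* 19 (2022).

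[9] H. Kesten, Random difference equations and renewal theory for products of random matrices, *Acta Math.* 131 (1973), 207–248.

[10] H. Kunita, *Stochastic Flows and Jump-Diffusions*, Springer, 2019.

[11] M. Kurisaki, Finite cumulant towers for small-system-noise expansions in nonlinear filtering, arXiv:2610.21986.

[12] H. Kwakernaak and R. Sivan, The maximally achievable accuracy of linear optimal regulators and linear optimal filters, *IEEE Trans. Automat. Control* 17 (1972), 79–86.

[13] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I, II*, 2nd ed., Springer, 2001.

[14] R. Łochowski, Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift: their characteristics and applications, *Stochastic Process. Appl.* 121 (2011), 378–393.

[15] G. N. Nair and R. J. Evans, Stabilizability of stochastic linear systems with finite feedback data rates, *SIAM J. Control Optim.* 43 (2004), 413–436.

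[16] J. Picard, Efficiency of the extended Kalman filter for nonlinear systems with small noise, *SIAM J. Appl. Math.* 51 (1991), 843–885.

[17] A. S. Pikovsky, Statistics of trajectory separation in noisy dynamical systems, *Phys. Lett. A* 165 (1992), 33–36.

[18] H. Qiao, Nonlinear filtering of stochastic differential equations with correlated Lévy noises, arXiv:1907.06779.

[19] D. Sanz-Alonso and A. M. Stuart, Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems, arXiv:1411.6510.

[20] R. van Handel, When do nonlinear filters achieve maximal accuracy?, *SIAM J. Control Optim.* 48 (2009), 3151–3168.

[21] O. Zeitouni and A. Dembo, On the maximal achievable accuracy in nonlinear filtering problems, *IEEE Trans. Automat. Control* 33 (1988), 965–967.
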